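# A One-Inequality Proof of the Characterization of Barycentric Spanners for Univariate Polynomial Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Amballa, Gupta, and Bhat (2021) proved that three conditions on $n+1$ points of an interval are equivalent: their polynomial feature vectors form a barycentric spanner, they solve a system of rational equations, and they uniquely maximize a Vandermonde determinant. We prove the full theorem from Vandermonde's formula, Cramer's rule, the vanishing of a derivative at an interior maximum, and $\ln(1+t)\le t$. Summed over pairs of points, this inequality takes us from the equations to optimality, uniqueness and the spanner property at once. The proof uses no Hessian, compactness argument, differential equation or interpolation polynomial.

## Introduction

### Background

A learner who observes a linear function on a basis can predict it everywhere. The prediction tolerates noise if every decision has small coefficients in that basis. This led Awerbuch and Kleinberg (2008) to explore with a *barycentric spanner*, a set of decisions in terms of which all decisions have coefficients in $[-1,1]$.

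### Barycentric Spanner

By Cramer's rule, a basis of largest absolute determinant is a barycentric spanner. This is the argument of Auerbach's lemma, and Awerbuch and Kleinberg (2008) use it to prove existence. The converse can fail, even for affine features on a triangle (Bos 2022, Remark 0.8). Amballa, Gupta, and Bhat (2021) showed that it holds for polynomial features on an interval. The substance of their theorem is that the first-order equations for the determinant single out its global maximizer.

These equations are classical. Stieltjes (1885) read them as an electrostatic equilibrium, and a differential equation identifies their solution with the zeros of a Jacobi polynomial. Szegő (1975, §6.7) presents this argument, together with a proof by the arithmetic-geometric mean inequality that two global maximizers coincide. Fejér (1932) proved that the squares of the Lagrange polynomials of the optimal points sum to at most $1$ on the interval, which is stronger than the spanner property.

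Another route shows that the Hessian of the energy is definite (Ismail 2000; Johnson and Simanek 2020). Marcellán, Martínez-Finkelshtein, and Martínez-González (2007, §2) use it to explain why global, coordinatewise and first-order equilibria agree in Stieltjes' model. Amballa, Gupta, and Bhat (2021) also argue through the Hessian.

### Present Work

We compare a solution of the equations directly with an arbitrary configuration, one pairwise distance at a time. This gives two things.

1. A short, self-contained proof of the theorem of Amballa, Gupta, and Bhat (2021), with no auxiliary lemma. Its hard direction is the single display (4).
2. From the same display, an explicit approximation factor for points that solve the equations only approximately.

## Barycentric Spanners

### Notations and Definitions

Fix an integer $n\ge1$ and real numbers $a<b$, called $p_{\min}$ and $p_{\max}$ in the original paper. Put
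$$f_n(s)=[1,s,\dots,s^n]^{\mathrm T},\qquad D_n=\{f_n(s):s\in[a,b]\}.$$
A finite subset of $D_n$ is a *$C$-approximate barycentric spanner* if its linear combinations with coefficients in $[-C,C]$ cover $D_n$. When $C=1$ it is a *barycentric spanner*.

For $w\in\mathbb R^{n+1}$, let $V(w)$ be the matrix with columns $f_n(w_1),\dots,f_n(w_{n+1})$. By Vandermonde's formula,
$$\Delta(w)\overset{\text{def}}{=}|\det V(w)|=\prod_{i<j}|w_i-w_j|.$$
Thus $\Delta$ is symmetric, and it vanishes exactly when two entries agree.

### Main Results

The following is Theorem 1 of Amballa, Gupta, and Bhat (2021). All proofs appear after the references.

**Theorem 1.** *For $\mathbf p=[p_1,\dots,p_{n+1}]^{\mathrm T}$ with $a\le p_1\le\dots\le p_{n+1}\le b$, these conditions are equivalent.*

1. *The vectors $f_n(p_1),\dots,f_n(p_{n+1})$ form a barycentric spanner for $D_n$.*
2. *We have $a=p_1<\dots<p_{n+1}=b$ and*
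$$\sum_{j\ne i}\frac1{p_i-p_j}=0,\qquad i=2,\dots,n.\tag{1}$$
3. *The maximum*
$$\max_{a=w_1<\dots<w_{n+1}=b}\ \ln|\det V(w)|\tag{2}$$
*is attained at $\mathbf p$ and nowhere else.*

The existence and symmetry statements that accompany the theorem in that paper follow from it.

**Corollary 1.** *Exactly one $\mathbf p$ satisfies these conditions, and $p_i+p_{n+2-i}=a+b$ for every $i$.*

The proof also certifies the output of a numerical solver for (1).

**Corollary 2.** *For any $a=p_1<\dots<p_{n+1}=b$, the vectors $f_n(p_i)$ form a $C$-approximate barycentric spanner for $D_n$ with*
$$C=\exp\Bigg((b-a)\sum_{i=2}^{n}\bigg|\sum_{j\ne i}\frac1{p_i-p_j}\bigg|\Bigg).$$

### Discussion

The use of Cramer's rule and the derivation of (1) by differentiation are standard, and both appear in the original proof. Display (4) is the tangent-plane inequality for $\ln\Delta$, whose concavity on ordered configurations is well known. We claim none of these as new. The simplification comes from two choices.

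First, the inequality is proved pair by pair, starting from a given solution of (1). So concavity never has to be established, and no maximizer has to be produced beforehand.

Second, the competing configuration need not contain $a$ or $b$. This costs only a sign check, and it makes conditions 1) and 3) consequences of the same line. It also closes a small gap in the original proof of "3) implies 1)". That proof applies optimality in (2) after moving one entry of $\mathbf p$, although moving $p_1$ or $p_{n+1}$ leaves the feasible set even after sorting.

We have not found this arrangement in the literature, though an argument so elementary may be known informally.

### Comparison of Proofs

Table 1 lists the routes known to us from condition 2) to conditions 1) and 3). The sources other than Amballa, Gupta, and Bhat (2021) do not state Theorem 1 in this form, so their rows describe what is needed to obtain it by their methods.

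| Route | Steps required |
|---|---|
| Hessian (Ismail 2000; Amballa, Gupta, and Bhat 2021) | Compute second derivatives, prove definiteness by diagonal dominance, deduce global optimality from strict concavity, and treat moving endpoints. |
| Differential equation (Stieltjes 1885; Szegő 1975) | Obtain a maximizer by compactness, convert (1) into a differential equation for the polynomial vanishing at the points, and show that its monic polynomial solution is unique. |
| Sum of squares (Fejér 1932) | Prove Fejér's inequality, pass to determinants by Hadamard's inequality or the Kiefer–Wolfowitz theorem (for the latter see Bos 2022, Proposition 0.6), and settle the equality case. |
| Largest displacement (as in Georgakopoulos and Kolountzakis 2016, proof of Theorem 7) | Obtain a maximizer by compactness, show that it satisfies 2), and compare two solutions at the point where they differ most. |
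| This note | Sum $\ln(1+t)\le t$ over pairs. |

Table 1: Routes from the equations to the other two conditions. Szegő's arithmetic-geometric mean argument is the closest to ours in spirit. It compares two global maximizers, however, and does not by itself show that a solution of (1) is one.

## Conclusions

The characterization of the barycentric spanner of $D_n$ reduces to one scalar inequality applied to each pairwise distance. The equations (1) say precisely that the interior points drop out of the resulting sum. When the equations hold only approximately, the terms that remain bound the approximation factor.

## Supplementary Material

### Proofs

**Proof of Theorem 1.** We may assume $p_1<\dots<p_{n+1}$. Conditions 2) and 3) require this explicitly, and 1) requires it because $D_n$ spans $\mathbb R^{n+1}$ by Vandermonde's formula. Put
$$S_i=\frac{\partial\ln\Delta}{\partial w_i}(\mathbf p)=\sum_{j\ne i}\frac1{p_i-p_j},\qquad\text{so that } S_1<0<S_{n+1}.$$
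By Cramer's rule, the unique expansion $f_n(s)=\sum_i c_i(s)f_n(p_i)$ has
$$|c_i(s)|=\frac{\Delta(p_1,\dots,p_{i-1},s,p_{i+1},\dots,p_{n+1})}{\Delta(\mathbf p)}.\tag{3}$$
So 1) says exactly that *moving one entry of $\mathbf p$ within $[a,b]$ cannot increase $\Delta$.*

*Each of 1) and 3) implies 2).* Under 3), $p_1=a$ and $p_{n+1}=b$ are constraints. Under 1), they hold because moving an outermost point outward increases its distance to every other point. In either case, small moves of $p_i$ with $2\le i\le n$ are allowed in both directions and cannot increase $\Delta$. Hence $S_i=0$, which is (1).

*2) implies both 1) and 3).* Let $a\le w_1<\dots<w_{n+1}\le b$ with $w\ne\mathbf p$, and put $h=w-\mathbf p$. Then $h_1\ge0\ge h_{n+1}$ and $h\ne0$, so the $h_i$ are not all equal. Each ratio $\frac{w_i-w_j}{p_i-p_j}=1+\frac{h_i-h_j}{p_i-p_j}$ is positive. Since $\ln(1+t)\le t$, with equality only at $t=0$,
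$$\ln\frac{\Delta(w)}{\Delta(\mathbf p)}=\sum_{i<j}\ln\Big(1+\frac{h_i-h_j}{p_i-p_j}\Big)<\sum_{i<j}\frac{h_i-h_j}{p_i-p_j}=\sum_i h_iS_i=h_1S_1+h_{n+1}S_{n+1}\le0.\tag{4}$$
Here the second equality collects the coefficient of each $h_i$, and the third is (1). This proves 3). Since $\Delta$ is symmetric and vanishes when entries repeat, it also shows that $\mathbf p$ maximizes $\Delta$ on all of $[a,b]^{n+1}$, which proves 1). □

**Proof of Corollary 1.** The continuous function $\Delta$ attains a positive maximum on $[a,b]^{n+1}$. By (3), a maximizer with its entries sorted satisfies 1). Uniqueness follows from 3). The reflection $(w_i)_i\mapsto(a+b-w_{n+2-i})_i$ preserves the objective and the feasible set of (2), so it fixes the unique maximizer. □

**Proof of Corollary 2.** With $w$ and $h$ as above, the part of (4) ending at $\sum_i h_iS_i$ does not use (1). The two end terms of this sum are nonpositive, and $|h_i|\le b-a$, so the sum is at most $\ln C$. By symmetry, and since $C\ge1$, we get $\Delta\le C\,\Delta(\mathbf p)$ on $[a,b]^{n+1}$. Now (3) gives $|c_i(s)|\le C$ for every $i$ and every $s\in[a,b]$. □
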